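\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\bta}{\boldsymbol{\eta}}
\newcommand{\bps}{\boldsymbol{\epsilon}}
\newcommand{\bm}{\boldsymbol{m}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A Short High Probability Analysis of\\ Delayed AdaGrad with Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum and adaptive learning rates are standard additions to Stochastic Gradient Descent (SGD), and each of them complicates its analysis. Li and Orabona (2020) gave a high probability, noise-adaptive rate for a method that has both, Delayed AdaGrad with momentum, on smooth nonconvex functions with sub-Gaussian noise. We give a short, self-contained proof of their theorem. The momentum is handled by one application of the descent inequality to a regularized objective. The learning rates are handled by truncating the squared gradients at the noise level, in the analysis only. The proof needs no unrolling of the momentum, no a priori bound on the trajectory, and no implicit logarithmic inequality, and all its constants are explicit.
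\end{abstract}

\section{Introduction}
\label{sec:intro}
Stochastic gradient methods are often run with momentum, with coordinate-wise adaptive learning rates, and only once. A guarantee for this situation should hold with high probability and should allow nonconvex objectives and unbounded gradients. \citet[Theorem~2]{LiO20} gave such a guarantee for a delayed version of AdaGrad \citep{DuchiHS11} with Polyak's momentum. Up to logarithms, the smallest squared gradient norm after $T$ steps is of order $1/\sqrt{T}$, and it is of order $1/T$ when there is no noise.

Two difficulties account for most of their proof. The first is that the update depends on all the past gradients. They unroll it, exchange the resulting double sums, and estimate the squared norms of the momentum vectors by a separate recursion.

The second is a circularity. The usual AdaGrad estimate bounds the sum of the squared steps by a logarithm of the sum of the squared gradients, which is the very quantity to be controlled. This leads to an inequality of the form $x^2\le(a+bx)(c+c'\ln(a+bx))$. They solve it with a lemma of \citet{LiO19}, put the solution back into the logarithm, and solve again.

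We show that \emph{both difficulties can be avoided}, for the same algorithm and under the same assumptions.

\paragraph{Contributions.}
In Lemma~\ref{lemma:momentum}, we view a momentum step as a single stochastic gradient step on $f+\frac M2\|\cdot-\bx_t\|^2$, which gives an inequality that telescopes. In Lemma~\ref{lemma:steps}, we bound the squared steps with a logarithm that contains \emph{only the noise level}, so the circularity never arises. Together they give Theorem~\ref{thm:main}, which is the theorem of \citet{LiO20} with explicit constants. The argument also justifies the stated dependence on the momentum parameter, for which the original derivation omits a factor.

\section{Related Work}
\label{sec:rel}

\textbf{Potentials for momentum methods.}
The auxiliary sequence $\bz_t$ that we use goes back at least to \citet{GhadimiFJ15} and, for stochastic nonconvex problems, to \citet{YangLL16}. \citet{LiuGY20}, \citet{MaiJ20}, and \citet{Defazio20} built potentials on such sequences to obtain bounds in expectation for deterministic scalar learning rates. The closest to ours is Defazio's. It has our two terms and a third one, with weights that depend on the learning rate, and his one-step inequality also keeps two squared gradients. Our potential does not involve the learning rates, so these can be random and coordinate-wise at no cost. Adding a proximal term for the sake of the analysis is familiar from weakly convex optimization \citep{DavisD19}.

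\textbf{Adaptive methods without convexity.}
\citet{LiO19} analyzed delayed AdaGrad learning rates, and \citet{WardWB19} analyzed a scalar version without delay. \citet{DefossezBBU22} and \citet{WangZMC23} gave simple proofs for AdaGrad without delay, and \citet{Liu26} treated heavy-tailed noise. These arguments work with expectations and do not give a logarithmic dependence on the failure probability.

\textbf{Bounds in high probability.}
The theorem studied here is due to \citet{LiO20} and also appears in the thesis of \citet{Li22}. Later work has mostly considered learning rates without delay. \citet{KavisLC22} and \citet{AttiaK23} treated scalar ones, and \citet{LiuNNEN23} also treated coordinate-wise ones, without momentum. \citet{HongL24} covered coordinate-wise AdaGrad with Polyak's momentum under a more general noise model, using proxy learning rates, polynomial a priori bounds, and an induction on the function values. These results have the advantage of not requiring the smoothness constant, but they concern different algorithms. We have not found the truncation argument of Lemma~\ref{lemma:steps} in this literature. From \citet{LiO20} we keep the absorption of the martingale's variance into the descent term, the index shift that removes the delay, and the final passage from weighted to unweighted gradients.

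\section{Problem Set-Up}
\label{sec:def}

\paragraph{Notation.}
Vectors are bold, their products and powers are taken coordinate by coordinate, and $\|\cdot\|$ is the Euclidean norm. At step $t$ the algorithm draws a fresh independent sample $\xi_t$ and receives $\bg_t=g(\bx_t,\xi_t)$. The noise is $\bps_t=\bg_t-\nabla f(\bx_t)$. A quantity indexed by $t$ is \emph{predictable} if it is a function of $\xi_1,\dots,\xi_{t-1}$, and $\E_t$ is the expectation given these samples.

\paragraph{Assumptions.}
The objective $f:\R^d\to\R$ may be nonconvex. It has a finite infimum $f^\star$, and we set $\Delta=f(\bx_1)-f^\star$. The assumptions are those of \citet{LiO20}.
\begin{itemize}
\item[(\textbf{A})] $f$ is $M$-smooth: $\|\nabla f(\bx)-\nabla f(\by)\|\le M\|\bx-\by\|$ for all $\bx,\by$.
\item[(\textbf{B1})] $\E_\xi[g(\bx,\xi)]=\nabla f(\bx)$ for all $\bx$.
\item[(\textbf{B2})] $\E_\xi[\exp(\|g(\bx,\xi)-\nabla f(\bx)\|^2/\sigma^2)]\le e$ for all $\bx$.
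\end{itemize}
For $\sigma=0$, (\textbf{B2}) means that the gradients are exact. We will use the descent inequality \citep[Lemma~1.2.3]{Nesterov04}: every $L$-smooth function $F$ satisfies
\begin{equation}
\label{eq:descent}
F(\by)\le F(\bx)+\langle\nabla F(\bx),\by-\bx\rangle+\frac L2\|\by-\bx\|^2~.
\end{equation}

\section{A One-Step Analysis for Algorithms with Momentum}
\label{sec:general}
Algorithm~\ref{alg:momentum} is the heavy-ball method \citep{Polyak64} with learning rates $\bta_t\in\R^d$. Throughout, we write $\nu=1-\mu$.

\begin{algorithm}[h]
\caption{SGD with Polyak's momentum}
\label{alg:momentum}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\bx_1\in\R^d$, $0\le\mu<1$, $\bm_0=0$
\FOR{$t=1,\dots,T$}
\STATE $\bm_t=\mu\bm_{t-1}+\bta_t\bg_t$, where $\bg_t=g(\bx_t,\xi_t)$
\STATE $\bx_{t+1}=\bx_t-\bm_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Assumption on learning rates.}
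The general analysis does not need monotone learning rates. It uses only the following condition.
\begin{itemize}
\item[(\textbf{C})] $\bta_t$ is predictable, and $0<\eta_{t,j}\le\bar\eta$ for a constant $\bar\eta$ with $8M\bar\eta\le\nu^2$.
\end{itemize}
We measure progress in the weighted norm $\|\bv\|_t^2=\langle\bta_t,\bv^2\rangle$. Note that $\|\bv\|_t^2\le\bar\eta\|\bv\|^2$ and $\|\bta_t\bv\|^2\le\bar\eta\|\bv\|_t^2$.

\paragraph{Concentration.}
We need one standard martingale bound, versions of which appear in \citet[Lemma~2]{LanNS12} and \citet[Lemma~1]{LiO20}. It is proved in the Appendix, as are all the statements below.
\begin{lemma}
\label{lemma:conc}
Assume (\textbf{B1}, \textbf{B2}) with $\sigma>0$, and let $\bw_t\in\R^d$ be predictable. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\left(\langle\bw_t,\bps_t\rangle-\sigma^2\|\bw_t\|^2\right)\le\ln\frac1\delta~.
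\]
\end{lemma}

\paragraph{Main lemma.}
The point $\bz_t=\bx_t-\frac\mu\nu\bm_{t-1}$ moves by plain stochastic gradient steps, except that the gradients are queried at $\bx_t$. We follow it on the function $f+\frac M2\|\cdot-\bx_t\|^2$. Moving the center from $\bx_{t-1}$ to $\bx_t$ shrinks its distance to $\bz_t$ by the factor $\mu$. This decreases the quadratic term by enough to pay for querying at the wrong point, and gives the following bound.
\begin{lemma}
\label{lemma:momentum}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}, \textbf{C}). For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\|\nabla f(\bx_t)\|_t^2
\le2\nu\Delta+4\bar\eta\sigma^2\ln\frac1\delta+\frac{2M}{\nu}\sum_{t=1}^T\|\bta_t\bg_t\|^2~.
\]
\end{lemma}

\subsection{Delayed AdaGrad with Momentum}
\label{sec:adagrad}
Given $\alpha,\beta>0$, Delayed AdaGrad uses the predictable learning rates
\begin{equation}
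\label{eq:eta}
\eta_{t,j}=\frac{\alpha}{\sqrt{\beta+\sum_{i=1}^{t-1}g_{i,j}^2}}\le\bar\eta:=\frac{\alpha}{\sqrt\beta},\qquad j=1,\dots,d~.
\end{equation}
It remains to bound the last sum in Lemma~\ref{lemma:momentum}. We cut each $g_{t,j}^2$ at a level $B$ set by the noise. The part above $B$ is controlled by the true gradient and will be absorbed by the left-hand side. Only the part below $B$ enters a logarithm. The resulting statement is deterministic.
\begin{lemma}
\label{lemma:steps}
Let $\bta_t$ be given by \eqref{eq:eta}. If $2\|\bps_t\|^2\le B$ for all $t\le T$, then
\[
\sum_{t=1}^T\|\bta_t\bg_t\|^2
\le2\bar\eta\sum_{t=1}^T\|\nabla f(\bx_t)\|_t^2+d\alpha^2\left(\frac B\beta+\ln\left(1+\frac{TB}{\beta}\right)\right)~.
\]
\end{lemma}

The convergence guarantee follows by combining the last two lemmas.
\begin{theorem}[Delayed AdaGrad with Momentum]
\label{thm:main}
Assume (\textbf{A}, \textbf{B1}, \textbf{B2}). Run Algorithm~\ref{alg:momentum} with the learning rates \eqref{eq:eta}, where $8M\alpha\le\sqrt\beta(1-\mu)^2$. For $\delta\in(0,1)$, set $B=2\sigma^2\ln\frac{2Te}{\delta}$ and
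\[
C(T)=4(1-\mu)\Delta+\frac{8\alpha\sigma^2}{\sqrt\beta}\ln\frac2\delta
+\frac{4Md\alpha^2}{1-\mu}\left(\frac B\beta+\ln\left(1+\frac{TB}{\beta}\right)\right)~.
\]
With probability at least $1-\delta$,
\[
\min_{1\le t\le T}\|\nabla f(\bx_t)\|^2
\le\frac1T\sum_{t=1}^T\|\nabla f(\bx_t)\|^2
\le\frac1T\max\left(\frac{4C(T)^2}{\alpha^2},\ \frac{C(T)}{\alpha}\sqrt{2\beta+4T\sigma^2\ln\frac{2Te}{\delta}}\right)~.
\]
\end{theorem}

\paragraph{Recovering the original statement.}
\citet[Theorem~2]{LiO20} assume $8M\alpha(1+\mu)\le\sqrt\beta(1-\mu)^2$, which forces $\mu<1$ and implies our condition. Their conclusion is the bound above on the minimum, with $3Te$ in place of $2Te$ and with
\begin{equation}
\label{eq:order}
C(T)=O\left(\frac1\alpha+\frac{d}{1-\mu}\left(\alpha+\sigma^2\left(\alpha\ln\frac T\delta+\frac{\ln\frac1\delta}{1-\mu}\right)\right)\right)~.
\end{equation}
Since $\ln(1+TB/\beta)\le B/\beta+\mathbf 1_{\{\sigma>0\}}\ln T$, our constant satisfies
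\[
\frac{C(T)}{\alpha}\le\frac{4\Delta}{\alpha}+\frac{8\sigma^2}{\sqrt\beta}\ln\frac2\delta
+\frac{4Md\alpha}{1-\mu}\left(\frac{4\sigma^2}{\beta}\ln\frac{2Te}{\delta}+\mathbf 1_{\{\sigma>0\}}\ln T\right)~.
\]
For fixed $M$, $\beta$, $\Delta$, and $\sigma\ge0$, the right-hand side is of the order in \eqref{eq:order}. So is $C(T)$ itself, because $\alpha\le\sqrt\beta/(8M)$.

Absorbing $\ln T$ into $\sigma^2\ln\frac T\delta$ makes the hidden constant depend on $\sigma$ when $\sigma$ is small and positive. The original bound has the same feature. The explicit $C(T)$ at the end of its proof contains a term of at least $D\ln(2A)$, where $D=\frac{4\alpha dM(3-\mu)}{1-\mu}$ and $A^2=\beta+2T\sigma^2\ln\frac{3Te}{\delta}$. The corresponding term of our $C(T)/\alpha$ is at most $D\ln(A/\sqrt\beta)$.

\paragraph{Adaptivity to noise.}
If $\sigma=0$, then $B=0$ and $C(T)=4(1-\mu)\Delta$. The rate is then $O(1/T)$, with no logarithm and no dependence on $d$. If $\sigma>0$, the same $\alpha$ and $\beta$ give $O(1/\sqrt T)$ up to logarithms.

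\paragraph{Dependency on $\mu$.}
The proof of Lemma~2 in \citet{LiO20} derives $\sum_t\|\bm_t\|^2\le\nu^{-2}\sum_t\|\bta_t\bg_t\|^2$, but the factor $\nu^{-2}$ is missing from the next display. Restoring it changes the coefficient of the squared steps from order $M/\nu$ to order $M/\nu^3$. Our Lemma~\ref{lemma:momentum} gives $2M/\nu$ under the theorem's condition on $\alpha$, so the dependence on $\mu$ stated in \eqref{eq:order} is valid.

\section{Conclusion and Future Work}
The high probability rate of Delayed AdaGrad with momentum follows from a standard martingale bound and two telescoping sums, one for the momentum and one for the learning rates. Lemma~\ref{lemma:momentum} holds for any sufficiently small predictable learning rates, so it may also be useful for delayed methods whose learning rates can increase. We do not know whether an equally short argument covers AdaGrad without delay and without a condition on $\alpha$.

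\appendix
\section{Appendix}

\subsection{Details of Section~\ref{sec:general}}

\begin{proof}[Proof of Lemma~\ref{lemma:conc}]
Let $X=\langle\bw_t,\bps_t\rangle$, $s=\sigma\|\bw_t\|$, and $Y=\|\bps_t\|/\sigma$, so that $\E_tX=0$ and $|X|\le sY$. By (\textbf{B2}) and Jensen's inequality, $\E_te^{cY^2}\le e^c$ for $0\le c\le1$. If $s\le1$, the elementary inequality $e^x\le x+e^{x^2}$ gives $\E_te^X\le\E_te^{s^2Y^2}\le e^{s^2}$. If $s>1$, then $X\le(s^2+Y^2)/2$ gives $\E_te^X\le e^{(s^2+1)/2}\le e^{s^2}$. By successive conditioning, the exponential of the sum in the statement has expectation at most $1$. Now apply Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemma:momentum}]
Define
\[
\bz_t=\bx_t-\frac\mu\nu\bm_{t-1},\qquad
F_t(\bz)=f(\bz)+\frac M2\|\bz-\bx_t\|^2,\qquad
V_t=f(\bz_t)+\frac{M}{2\nu^2}\|\bm_{t-1}\|^2~.
\]
The updates give $\bz_{t+1}=\bx_t-\bm_t/\nu=\bz_t-\bta_t\bg_t/\nu$. Therefore
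\[
F_t(\bz_{t+1})=V_{t+1},\qquad
F_t(\bz_t)=V_t-\frac{M(1-\mu^2)}{2\nu^2}\|\bm_{t-1}\|^2\le V_t-\frac{M}{2\nu}\|\bm_{t-1}\|^2~.
\]
Let $\bp_t=\nabla F_t(\bz_t)$, which is predictable. The function $F_t$ is $2M$-smooth, so \eqref{eq:descent}, applied from $\bz_t$ to $\bz_{t+1}$ and multiplied by $2\nu$, gives
\begin{equation}
\label{eq:step}
2\nu(V_{t+1}-V_t)\le-M\|\bm_{t-1}\|^2-2\langle\bp_t,\bta_t\bg_t\rangle+\frac{2M}{\nu}\|\bta_t\bg_t\|^2~.
\end{equation}
Writing $\bg_t=\nabla f(\bx_t)+\bps_t$ and completing the square, we have
\[
-2\langle\bp_t,\bta_t\bg_t\rangle=\|\bp_t-\nabla f(\bx_t)\|_t^2-\|\nabla f(\bx_t)\|_t^2+N_t,
\qquad N_t:=-2\langle\bta_t\bp_t,\bps_t\rangle-\|\bp_t\|_t^2~.
\]
Since $\nabla f(\bx_t)=\nabla F_t(\bx_t)$, the smoothness of $F_t$ and (\textbf{C}) give
\[
\|\bp_t-\nabla f(\bx_t)\|_t^2\le4M^2\bar\eta\|\bz_t-\bx_t\|^2\le\frac{4M^2\bar\eta}{\nu^2}\|\bm_{t-1}\|^2\le M\|\bm_{t-1}\|^2~.
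\]
Thus the momentum cancels in \eqref{eq:step}, leaving
\[
\|\nabla f(\bx_t)\|_t^2\le2\nu(V_t-V_{t+1})+N_t+\frac{2M}{\nu}\|\bta_t\bg_t\|^2~.
\]
Sum over $t$, using $V_1=f(\bx_1)$ and $V_{T+1}\ge f^\star$. It remains to bound $\sum_tN_t$. If $\sigma=0$, then $N_t\le0$. Otherwise, take $\bw_t=-\bta_t\bp_t/(2\bar\eta\sigma^2)$ and note that
\[
N_t\le-2\langle\bta_t\bp_t,\bps_t\rangle-\frac{\|\bta_t\bp_t\|^2}{\bar\eta}
=4\bar\eta\sigma^2\left(\langle\bw_t,\bps_t\rangle-\sigma^2\|\bw_t\|^2\right)~.
\]
By Lemma~\ref{lemma:conc}, $\sum_{t=1}^TN_t\le4\bar\eta\sigma^2\ln\frac1\delta$ with probability at least $1-\delta$.
\end{proof}

\subsection{Details of Section~\ref{sec:adagrad}}

\begin{proof}[Proof of Lemma~\ref{lemma:steps}]
Fix a coordinate $j$, and let $a_t=\min(g_{t,j}^2,B)$ and $s_t=\beta+\sum_{i=1}^ta_i$. Since $g_{t,j}^2\le2\nabla f(\bx_t)_j^2+B$, we have $g_{t,j}^2\le2\nabla f(\bx_t)_j^2+a_t$, whichever term attains the minimum. Since $a_i\le g_{i,j}^2$, we have $\eta_{t,j}^2\le\alpha^2/s_{t-1}$. Hence
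\[
\eta_{t,j}^2g_{t,j}^2\le2\bar\eta\,\eta_{t,j}\nabla f(\bx_t)_j^2+\alpha^2\frac{a_t}{s_{t-1}}~.
\]
Using $a_t\le B$ and $1-1/u\le\ln u$ with $u=s_t/s_{t-1}$, we get
\[
\frac{a_t}{s_{t-1}}=a_t\left(\frac1{s_{t-1}}-\frac1{s_t}\right)+\frac{a_t}{s_t}
\le B\left(\frac1{s_{t-1}}-\frac1{s_t}\right)+\ln\frac{s_t}{s_{t-1}}~.
\]
The right-hand side telescopes. As $s_0=\beta$ and $s_T\le\beta+TB$, its sum over $t$ is at most $B/\beta+\ln(1+TB/\beta)$. Summing over $j$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (\textbf{C}) holds with $\bar\eta=\alpha/\sqrt\beta$. By (\textbf{B2}) and Markov's inequality, each event $\{2\|\bps_t\|^2>B\}$ has probability at most $\delta/(2T)$. So, with probability at least $1-\delta$, we have $2\|\bps_t\|^2\le B$ for all $t\le T$, and the bound of Lemma~\ref{lemma:momentum} holds with $\delta/2$ in place of $\delta$. We work on this event.

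Let $S=\sum_{t=1}^T\|\nabla f(\bx_t)\|_t^2$. Substituting Lemma~\ref{lemma:steps} into Lemma~\ref{lemma:momentum} gives
\[
S\le\frac{C(T)}{2}+\frac{4M\bar\eta}{\nu}S\le\frac{C(T)}{2}+\frac S2,
\qquad\text{that is,}\qquad S\le C(T)~.
\]
Let $G=\sum_{t=1}^T\|\nabla f(\bx_t)\|^2$. Since $\sum_{t=1}^T\|\bg_t\|^2\le2G+TB$, every $\eta_{t,j}$ with $t\le T$ is at least $\alpha/\sqrt{2G+\beta+TB}$. Therefore
\[
G\le\frac{S}{\alpha}\sqrt{2G+\beta+TB}\le\frac{C(T)}{\alpha}\max\left(2\sqrt G,\ \sqrt{2\beta+2TB}\right)~.
\]
So either $G\le4C(T)^2/\alpha^2$ or $G\le\frac{C(T)}{\alpha}\sqrt{2\beta+2TB}$. Dividing by $T$ proves the theorem.
\end{proof}

\end{document}
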